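# Between Best-In and All-In: The Price of Partial Affordability in Budget-Feasible Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budget-feasible procurement with $k$ levels of service, Amanatidis, Klumper, Markakis, Schäfer and Tsikiridis achieve a constant approximation ratio when the budget $B$ covers all $k$ levels of any single agent. If it is only known to cover one level, the best deterministic ratio is $k+O(1)$. We determine how far their assumption can be weakened. Suppose that a level costs at most $B/h$, for a known real $h\in[1,k]$. We give an explicit number $R=R(k,h)$ such that, for separable concave valuations and all $k$ and $h$, the best ratio of a deterministic, truthful, budget-feasible mechanism lies between $R-1$ and $R+1+\sqrt2$. If $h$ is bounded away from $1$ and $k/h\to\infty$, the best ratio is $R+o(1)$, and this remains true for all monotone valuations with diminishing returns. Our mechanisms run in time polynomial in $k$ and the number of agents. It follows that a constant ratio is possible exactly when $h=\Omega(k)$, and that affording two levels instead of one lowers the optimal ratio to $2\ln k-2\ln\ln k+2\gamma-2\ln 2+o(1)$, where $\gamma$ is Euler's constant. For divisible agents with separable concave valuations and full costs at most $\rho B$, the optimal ratio is $1+\ln\rho+o(1)$ as $\rho\to\infty$.

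## 1 Introduction

An auctioneer with a hard budget wishes to buy services from agents whose costs are private. Singer [13] asked how much of the optimal value a truthful mechanism can secure if its payments must stay within the budget. Chan and Chen [5] and Amanatidis et al. [1] studied the version in which each agent offers $k$ levels of service at a common private cost per level. There the answer depends heavily on how much of one agent the auctioneer can afford, and two cases have been considered.

**The All-In Setting:** The budget covers all $k$ levels of any one agent. For separable concave valuations, Amanatidis et al. [1] give a deterministic $(2+\sqrt3)$-approximation.

**The Best-In Setting:** The budget is only known to cover one level. No deterministic mechanism has a ratio below $k$ [5], and $k+2+o(1)$ is attainable [1].

Many markets lie in between. An auctioneer may be able to pay any worker for a week, though not for a year. We therefore assume that the budget covers $h$ levels of any agent, where $1\le h\le k$. Ignoring all but the first $\lfloor h\rfloor$ levels and applying [1] gives a ratio of $O(k/h)$, and we know of no better deterministic guarantee. We show that the right answer is logarithmic as soon as $h$ is bounded away from $1$, and we identify it up to an additive error.

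### 1.1 Our Contributions

Let $R=R(k,h)$ be the least $r\ge1$ such that
$$\sum_{0\le j<k/r}\min\Big\{\frac1h,\frac1{rj}\Big\}\le 1,$$
where $j$ ranges over the integers and $1/0=\infty$. Then $R(k,k)=1$ and $R(k,1)=k$. For fixed $h>1$ and $k\to\infty$,
$$R=\frac h{h-1}\Big(\ln k-\ln\ln k-\ln\frac h{h-1}+\gamma\Big)+o(1). \tag{1}$$

- No deterministic mechanism has a ratio below $R$ against the fractional optimum, or below $R-1$ against the integral optimum. The latter bound becomes $R-o(1)$ when $k/(h+R)\to\infty$. Randomized mechanisms cannot beat $\ln(k/h)$ (Theorem 3.1).

- For separable concave valuations and all $k$ and $h$, we give a deterministic polynomial-time mechanism with ratio $R+\min\{1+\sqrt2,\ 8Rh/k\}$ against the fractional optimum (Theorem 4.1). The main step bounds the total payment as if all hired levels belonged to one agent. For infinitely many pairs $(k,h)$, a two-agent example shows that an error of order $Rh/k$ is unavoidable against this benchmark (Theorem 3.2).

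- For divisible agents with separable concave valuations and full costs at most $\rho B$, the optimal ratio is between $1+\ln\rho$ and $(1+\ln\rho)(1+8/\rho)$ (Theorem 4.2).

- If $h$ is bounded away from $1$ and $k/h$ is large enough, a second deterministic polynomial-time mechanism has ratio $R+4/R$ against the integral optimum, for every monotone valuation with diminishing returns (Theorem 5.1). In this range, competition, substitutability between agents and the restriction to polynomial time together cost only an additive $o(1)$.

As by-products, the all-in guarantees of [1] improve from $2+\sqrt3$ to $2+\sqrt2$ for $k$ levels, and from $4+2\sqrt3$ to $2+\sqrt2+\varepsilon$ for divisible agents.

### 1.2 Further Related Work

For $k=1$ and additive valuations, Chen et al. [6] proved a deterministic upper bound of $2+\sqrt2$ and a lower bound of $1+\sqrt2$. Gravin et al. [7] obtained the ratio $3$, which is optimal against the fractional benchmark. For $k=1$ and monotone submodular valuations, deterministic polynomial-time mechanisms with constant ratio began with Balkanski et al. [4], and Han and Lu [8] recently reached $3.796$.

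For $n$ agents in the best-in setting, Chan and Chen [5] give a randomized $4(1+\ln(nk))$-approximation for separable concave valuations and a randomized lower bound of $\ln k$. Neogi et al. [12] obtain logarithmic randomized guarantees for XOS valuations and multi-parameter costs. For divisible agents, Anari et al. [2] settle the linear case in large markets and observe that unrestricted costs rule out a finite ratio. Klumper and Schäfer [10] treat full costs of at most $B$.

We borrow several ideas. Theorem 3.1 refines the single-seller arguments of [5]. Our first mechanism keeps the outline of Sort-&-Reject [1], which builds on [6, 10]: test for a dominant agent, and otherwise truncate the greedy solution. What is new is the test, the allocation to a dominant agent, and the payment analysis. Our second mechanism prices marginal value in inverse proportion to the value already collected, as in [8, 9]. It processes multi-unit agents one at a time, as in [12].

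## 2 Model and Preliminaries

### 2.1 The $k$-Level Model with Partial Affordability

There are $n$ agents, each offering $k$ levels. We write $(i,j)$ for the $j$-th level of agent $i$. An allocation is a vector $\mathbf x\in\{0,\dots,k\}^n$, and it costs agent $i$ the amount $c_ix_i$, where $c_i$ is private. Utilities are quasi-linear. We scale the budget to $B=1$.

**Cost Restrictions:** Costs and bids lie in $(0,\kappa]$, where $\kappa=1/h$ and $h\in[1,k]$ is a public real number. We put $\rho=k/h$.

**Valuation Functions:** The valuation $v$ is public and non-decreasing, with $v(\mathbf 0)=0$. It has *diminishing returns* if $v(\mathbf x+\mathbf e_i)-v(\mathbf x)$ is non-increasing in $\mathbf x$ for every $i$. It is *separable concave* if, in addition, $v(\mathbf x)=\sum_iv_i(x_i)$ with $v_i(0)=0$. In that case level $(i,j)$ has *value* $v_i(j)-v_i(j-1)$, and its *density* is its value divided by $c_i$.

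**Benchmark:** $\mathrm{OPT_I}(\mathbf c)$ is the largest value of an allocation with $\sum_ic_ix_i\le1$. For separable concave $v$, the quantity $\mathrm{OPT_F}(\mathbf c)\ge\mathrm{OPT_I}(\mathbf c)$ allows $x_i\in[0,k]$ and interpolates each $v_i$ linearly. It is attained by taking levels in order of non-increasing density. A mechanism has *ratio* $r$ against a benchmark if it always obtains at least a $1/r$ fraction of it. The default benchmark is $\mathrm{OPT_I}$.

We call a mechanism *admissible* if it is truthful and individually rational, and its payments sum to at most $1$.

**Theorem 2.1 ([3, 11]).** *An allocation rule can be implemented truthfully if and only if each $x_i$ is non-increasing in $c_i$. Truthful, individually rational payments satisfy*
$$p_i(\mathbf c)\ge c_ix_i(\mathbf c)+\int_{c_i}^{\kappa}x_i(z,\mathbf c_{-i})\,dz,$$
*and taking equality gives such payments.*

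The right-hand side is the sum, over the hired levels $(i,j)$, of the *critical payments* $\sup\{z: x_i(z,\mathbf c_{-i})\ge j\}$. Letting $c_i\to0$ shows that every admissible mechanism satisfies
$$\int_0^\kappa x_i(z,\mathbf c_{-i})\,dz\le1. \tag{2}$$
The same holds for the expected allocation of a randomized mechanism that is admissible in expectation.

### 2.2 The Monopoly Ratio

For $r\ge1$, define
$$\Phi(r)=\int_0^\kappa\Big\lceil\frac{\min\{k,1/z\}}r\Big\rceil dz=\sum_{0\le j<k/r}\min\Big\{\kappa,\frac1{rj}\Big\}.$$
This function is non-increasing and right-continuous, and $\Phi(k)=\kappa\le1$. Hence $R=\min\{r\ge1:\Phi(r)\le1\}$ exists and is at most $k$. Let $\varphi(p)=p-\ln\max\{1,p\}$. The function $\varphi$ is non-decreasing and $1$-Lipschitz.

**Lemma 2.1.**

1. *$R\ge1+\ln\rho$. If $h>1$, then $R\le\frac h{h-1}(1+\ln\rho)$.*
2. *$R-\varphi(\kappa R)\ge\ln\rho$.*
3. *Equation (1) holds for fixed $h>1$ and $k\to\infty$.*

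*Proof.* We have $\int_0^\kappa\min\{k,1/z\}\,dz=1+\ln\rho$. So $(1+\ln\rho)/r\le\Phi(r)\le\kappa+(1+\ln\rho)/r$, which gives part 1.

Comparing the terms $j\ge1$ with an integral gives
$$1\ge\Phi(R)\ge\kappa+\int_{\max\{1,h/R\}}^{k/R}\frac{du}{Ru}=\frac{\varphi(\kappa R)+\ln\rho}R,$$
which is part 2.

For fixed $h>1$, part 1 gives $R=\Theta(\ln k)$. Let $H_m$ be the $m$-th harmonic number. For large $k$ and $r\in[R-1,R]$,
$$\Phi(r)=\kappa+\frac{H_{\lceil k/r\rceil-1}}r=\kappa+\frac{\ln(k/R)+\gamma+o(1)}r .$$
Since $\Phi(R)\le1<\Phi(r)$ for $r<R$, we get $(1-\kappa)R=\ln(k/R)+\gamma+o(1)$. Therefore $\ln R=\ln\ln k+\ln\frac h{h-1}+o(1)$, and (1) follows. ∎

## 3 Lower Bounds

### 3.1 A Single Agent

Let $\Lambda=k/(h+R)$. Put $\eta=4/\ln\Lambda$ if $\Lambda>e^4$, and $\eta=1$ otherwise.

**Theorem 3.1.** *Consider one agent with $v(j)=j$. A deterministic admissible mechanism has ratio at least $R$ against $\mathrm{OPT_F}$ and at least $R-\eta$ against $\mathrm{OPT_I}$. A randomized mechanism that is admissible in expectation has ratio at least $\ln\rho$ against $\mathrm{OPT_I}$.*

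*Proof.* Ratio $r$ against $\mathrm{OPT_F}$ forces $x(z)\ge\lceil\min\{k,1/z\}/r\rceil$. By (2), $\Phi(r)\le1$, so $r\ge R$.

Now suppose that the ratio against $\mathrm{OPT_I}$ is $r<R$. If $j<k/r$ and $z\le\min\{\kappa,1/(rj+1)\}$, then $\mathrm{OPT_I}(z)>rj$, so level $j+1$ is hired. By (2),
$$\sum_{0\le j<k/r}\min\Big\{\kappa,\frac1{rj+1}\Big\}\le1. \tag{3}$$
It suffices to show that this sum is at least $\Phi(r+\eta)$. For $\eta=1$ this holds term by term.

Otherwise, let $A$ be the set of $j$ with $1\le j<k/r$ and $rj+1\ge h$. The terms of (3) outside $A$ equal $\kappa$. So the sum in (3) exceeds $\Phi(r+\eta)$ by at least
$$\sum_{j\in A}\Big(\frac1{rj+1}-\frac1{(r+\eta)j}\Big)=\frac1{r+\eta}\sum_{j\in A}\frac{\eta-1/j}{rj+1}\ge\frac1{r(r+\eta)}\Big(\frac\eta2\sum_{j\in A}\frac1j-\frac{\pi^2}6\Big).$$
The set $A$ contains every integer in $[h/r,k/r)$. Hence $\sum_{j\in A}1/j\ge\ln\frac k{h+r}\ge\ln\Lambda$, and the last expression is positive.

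For a randomized mechanism with ratio $r$, the expected allocation is at least $\min\{k,\lfloor1/z\rfloor\}/r$. Then (2) gives $r\ge\sum_{j=1}^k\min\{\kappa,1/j\}\ge\int_h^k du/u=\ln\rho$. ∎

**Remark 3.1.** Concavity cannot be dropped once $h<k$. Let $v(j)=1$ for $1\le j<k$, and let $v(k)=M$. A deterministic mechanism with ratio below $M$ hires all $k$ levels at cost $1/k$, and at least one level at cost $\kappa$. This violates (2), since $\kappa+(k-1)/k>1$.

### 3.2 Two Agents

A second agent can make the problem strictly harder.

**Theorem 3.2.** *Let $J\ge2$ be an integer, let $k>2JH_{J-1}$, and define $h\in(1,2)$ by $\kappa=1-JH_{J-1}/k$. For two agents with $v_1(j)=v_2(j)=j$, every deterministic admissible mechanism has ratio greater than $R+R/k\ge R+Rh/(2k)$ against $\mathrm{OPT_F}$.*

*Proof.* We have $k/J>2>h$, so $\Phi(k/J)=\kappa+JH_{J-1}/k=1$. For smaller arguments $\Phi$ has an additional term, so $R=k/J$. Suppose that a mechanism has ratio $r=R+R/k=(k+1)/J$.

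Some agent, say agent 1, is hired at the profile $(\kappa,\kappa)$. She is then hired and paid at least $\kappa$ at every profile $(z,\kappa)$. Since $2\kappa>1$, agent 2 is never hired at these profiles.

For $1\le j<J$ we have $rj<k$, so agent 1 sells level $j+1$ whenever $z<1/(rj)$. For $z<(1-\kappa)/k$, the fractional optimum is $k+h(1-kz)>k+1=rJ$, so she also sells level $J+1$. The integral in (2) is therefore at least
$$\kappa+\frac{H_{J-1}}r+\frac{1-\kappa}k=\kappa+(1-\kappa)\Big(\frac k{k+1}+\frac1k\Big)>1,$$
a contradiction. ∎

## 4 A Mechanism for Separable Concave Valuations

### 4.1 A Truthful Mechanism

The proof of Theorem 3.1 suggests hiring
$$\mu(z)=\big\lceil\min\{k,1/z\}/R\big\rceil$$
levels from a monopolist who bids $z$. Our mechanism does so when one agent dominates the market, and otherwise hires a prefix of the greedy order.

Discard all agents with $v_i(1)=0$. Write $F=\mathrm{OPT_F}(\mathbf c)$, $F_{-i}=\mathrm{OPT_F}(\mathbf c_{-i})$ and $w_i=v_i(\mu(c_i))$. Set
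$$\delta=\min\{1+\sqrt2,\ 8R/\rho\},\qquad r=R+\delta,\qquad L=r/\delta .$$
Ties are broken by agent index and then by level index.

> **Mechanism 1: Monopoly-or-Greedy**
>
> 1. Let $i^*$ minimize $F_{-i}/w_i$.
> 2. *Monopoly branch.* If $F_{-i^*}\le\delta w_{i^*}$, hire $\mu(c_{i^*})$ levels of $i^*$ and nothing else.
> 3. *Greedy branch.* Otherwise, list all levels by non-increasing density. Hire a level if the levels preceding it have total value less than $F/r$.
> 4. Pay each hired level its critical payment.

**Theorem 4.1.** *For all $k$ and all $h\in[1,k]$, and for separable concave valuations, Monopoly-or-Greedy is admissible and has ratio $R+\min\{1+\sqrt2,\ 8Rh/k\}$ against $\mathrm{OPT_F}$. It runs in time polynomial in $n$ and $k$.*

We prove the ratio and monotonicity here, and budget-feasibility in Section 4.2. A fractional optimum uses at most $\min\{k,1/c_i\}\le R\mu(c_i)$ levels of agent $i$. By concavity,
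$$F\le F_{-i}+Rw_i\quad\text{for all }i. \tag{4}$$
In the greedy branch we have $w_i<F_{-i}/\delta$ for all $i$, and so
$$F<LF_{-i}\quad\text{for all }i. \tag{5}$$

**Lemma 4.1.** *The mechanism obtains value at least $F/r$.*

*Proof.* In the monopoly branch, (4) gives $F\le(\delta+R)w_{i^*}$. The greedy branch stops only when it has reached $F/r$. ∎

**Lemma 4.2.** *The allocation rule is monotone.*

*Proof.* Suppose that agent $i$ sells level $j+1$ and then lowers her bid. Her ratio $F_{-i}/w_i$ does not increase, and the ratios of the other agents do not decrease. If she was hired in the monopoly branch, she still is, and $\mu$ is non-increasing.

If she was hired in the greedy branch, no other agent can now trigger the monopoly branch. If the greedy branch runs again, her levels have only moved forward and $F$ has not decreased, so she still sells level $j+1$.

It remains to consider the case in which she now triggers the monopoly branch with a bid $z$. At the old profile, (5) gives $v_i(j)<F/r<F_{-i}/\delta$. At the new profile, $F_{-i}/\delta\le v_i(\mu(z))$. Hence $\mu(z)\ge j+1$. ∎

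For the running time, note that $\Phi$ is affine in $1/r$ between consecutive points of the form $k/j$ or $h/j$. So $R$, and then the allocation, can be computed in polynomial time. As the bid $z$ of agent $i$ varies, $\mu(z)$ and the order of the levels change at $O(nk^2)$ points. Between these points, each fractional optimum is piecewise affine in $z$ or $1/z$, with $O(nk)$ pieces. Also, $x_i$ is determined by comparing these optima with constants. The critical payments thus lie among polynomially many computable points.

### 4.2 Bounding the Payments

We first bound the bid at which a level can be hired.

**Lemma 4.3.** *Suppose that level $(i,j+1)$ has value $m$ and is hired in the greedy branch. Then $m/c_i\ge(1-1/r)F$. If $j\ge1$, then also $c_i\le1/(rj)$.*

*Proof.* Let $S<F/r$ be the total value of the preceding levels. Since $S<F$, the greedy fractional optimum contains all of them. They cost at least $jc_i$, and the rest of the budget is spent at density at most $m/c_i$. So $F\le S+(1-jc_i)m/c_i$, that is,
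$$m/c_i\ge F-S+jm .$$
The first claim follows from $F-S>(1-1/r)F$. The second follows from $F-S>(r-1)S\ge(r-1)jm$. ∎

In the rest of the analysis of the greedy branch, let $T=F/r$. For a hired level $e=(i,j+1)$, let $m_e$ be its value and $t_e$ its critical payment. Let $W_e$ be the total value of all hired levels, except for $e$ and the later levels of agent $i$.

**Lemma 4.4.** *In the greedy branch, every hired level $e$ of an agent $i$ satisfies*
$$(r-1)\,t_e\le\frac{m_e}{\max\{F_{-i}/r,\ \min\{T,W_e\}\}} .$$

*Proof.* Let $z\ge c_i$ be a bid at which $e$ is still hired, and let $F'=\mathrm{OPT_F}(z,\mathbf c_{-i})$. Agent $i$ does not trigger the monopoly branch with this bid, so the greedy branch runs. By Lemma 4.3,
$$m_e/z\ge(r-1)F'/r\ge(r-1)F_{-i}/r .$$
Suppose that, under the bid $z$, all the levels counted in $W_e$ precede $e$. Then $W_e<F'/r$, and hence $m_e/z\ge(r-1)W_e$.

Otherwise, $e$ precedes a level of another agent that is hired at $\mathbf c$. By Lemma 4.3 at $\mathbf c$, that level has density at least $(r-1)T$. Hence $m_e/z\ge(r-1)T$. ∎

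The next lemma is the key step. It reorders the hired levels as though one agent with a concave valuation supplied all of them.

**Lemma 4.5.** *In the greedy branch, the total payment is at most*
$$\frac{1+\ln L+\varphi\big(\min\{L,\kappa(r-1)\}\big)}{r-1}.$$

*Proof.* Scale the values so that $T=1$. Sort the hired levels as $e_1,\dots,e_\ell$ by non-increasing *value*. Let $a_1\ge\dots\ge a_\ell$ be their values and let $M_q=a_1+\dots+a_q$.

By concavity and the tie-breaking rule, each agent's levels keep their natural order. Hence $W_{e_q}\ge M_{q-1}$. The stopping rule gives $M_\ell<1+a_1$. Put $g(u)=\max\{1/L,\min\{1,u\}\}$. Lemma 4.4 and (5) yield
$$(r-1)\,t_{e_q}\le a_q/g(M_{q-1}).$$

For $q\ge2$, the interval $(M_{q-1}-a_1,\,M_q-a_1]$ has length $a_q$. Each point $u$ in it satisfies $\max\{a_1,u\}\le M_{q-1}$. These intervals are disjoint and lie in $[0,1]$, so
$$(r-1)\sum_{q\ge2}t_{e_q}\le\int_0^1\frac{du}{\max\{g(a_1),u\}}=1+\ln\frac1{g(a_1)} .$$

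Now let $p=(r-1)t_{e_1}$, and let agent $i$ own $e_1$. Clearly $p\le\kappa(r-1)$, and Lemma 4.4 gives $p\le ra_1/F_{-i}$. Together with (5), this implies $p\le La_1$. Together with $a_1\le w_i<F_{-i}/\delta$, it implies $p\le L$.

Consequently $g(a_1)\ge\max\{1,p\}/L$. So $r-1$ times the total payment is at most
$$p+1+\ln L-\ln\max\{1,p\}=1+\ln L+\varphi(p).$$
The lemma follows because $\varphi$ is non-decreasing. ∎

**Lemma 4.6.** *Monopoly-or-Greedy is budget-feasible.*

*Proof.* In the monopoly branch, every hired level $(i^*,j+1)$ has $j<k/R$. Any bid at which this level is hired is at most $\min\{\kappa,1/(Rj)\}$. This follows from the definition of $\mu$ if that bid leads to the monopoly branch, and from Lemma 4.3 if it does not. The total payment is thus at most $\Phi(R)\le1$.

For the greedy branch we apply Lemma 4.5 in two cases.

*Case 1: $\delta=1+\sqrt2$.* The payment is at most $(1+L)/(r-1)$. The inequality $1+L\le r-1$ is equivalent to $R(1-1/\delta)\ge3-\delta$. This holds because $R\ge1$ and $1-1/\delta=3-\delta=2-\sqrt2$.

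*Case 2: $\delta=8R/\rho<1+\sqrt2$.* Here $L=1+\rho/8$. Let $\chi(u)=u-\varphi(\kappa u)$. We need to show that $\chi(r-1)\ge1+\ln L$.

The function $\chi$ is non-decreasing and $1$-Lipschitz, and $\chi(R)\ge\ln\rho$ by Lemma 2.1. So $\chi(r-1)\ge\ln\rho-\max\{0,1-\delta\}$. It therefore suffices to prove
$$\ln\frac\rho L=\ln\frac8{1+8/\rho}\ge1+\max\{0,1-\delta\}.$$
If $\delta\le1$, then $8/\rho\le\delta$ shows that the left side is at least $\ln8-\delta>2-\delta$.

If $\delta>1$, we use the fact that $\delta<1+\sqrt2$ implies $\rho>3R$. Then $\rho>3$, so $R\ge1+\ln3>2$, and hence $\rho>6$. The left side is then at least $\ln(24/7)>1$. ∎

Lemmata 4.1, 4.2 and 4.6 prove Theorem 4.1.

### 4.3 Divisible Agents

Suppose now that any fraction $x_i\in[0,1]$ of agent $i$ can be hired, at cost $\bar c_ix_i$. Its value is $\bar v_i(x_i)$, where $\bar v_i$ is concave and non-decreasing with $\bar v_i(0)=0$. Full costs $\bar c_i$ lie in $(0,\rho]$ for a public $\rho\ge1$, and the benchmark is the best affordable fractional allocation.

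**Theorem 4.2.** *Every admissible mechanism for divisible agents has ratio at least $1+\ln\rho$. For every $\varepsilon\in(0,1)$, there is a deterministic admissible mechanism with ratio*
$$(1-\varepsilon)^{-2}\Big(1+\ln\rho+\min\Big\{1+\sqrt2,\ \frac{8(1+\ln\rho)}\rho\Big\}\Big)$$
*that runs in time polynomial in $n$, $\rho$ and $1/\varepsilon$.*

*Proof.* For one agent with $\bar v(x)=x$, ratio $r$ forces $x(z)\ge\min\{1,1/z\}/r$. The analogue of (2) on $(0,\rho]$ gives $r\ge1+\ln\rho$.

For the upper bound we discretize as in [1], but more finely. Let $k=\lceil n\rho/\varepsilon\rceil$ and $h=k/\rho$. Set $v_i(j)=\bar v_i(j/k)$ and $c_i=\bar c_i/k$, and run Mechanism 1. Costs and utilities are the same in the two models, so admissibility is preserved.

Here $\kappa\le\varepsilon/n$, so $R\le(1+\ln\rho)/(1-\varepsilon)$ by Lemma 2.1. Let $\mathbf x^*$ be a divisible optimum. Hiring $\lceil(1-\varepsilon)kx_i^*\rceil$ levels of each agent costs at most $1-\varepsilon+n\kappa\le1$. By concavity, it retains a $1-\varepsilon$ fraction of the optimal value. Theorem 4.1 now gives the claim. ∎

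## 5 A Mechanism for Valuations with Diminishing Returns

Without separability, the greedy allocation rule is not monotone [5]. We instead offer each agent a list of prices that she cannot influence. The valuation is accessed through value queries. In this section we write $\mathrm{OPT}=\mathrm{OPT_I}(\mathbf c)$ and $\mathrm{OPT}_{-i}=\mathrm{OPT_I}(\mathbf c_{-i})$.

Viewed as a function on sets of levels, $v$ is monotone submodular. Sviridenko [14] gives a deterministic polynomial-time $(1-1/e)$-approximation for maximizing such a function under a knapsack constraint. We can therefore compute, from $\mathbf c_{-i}$ alone, a number
$$A_i\in[\mathrm{OPT}_{-i}/2,\ \mathrm{OPT}_{-i}].$$

Set $s=R+1/R$ and $\varepsilon=s^{-3}$. Order the agents so that $v(\mathbf e_1)\ge v(\mathbf e_i)$ for all $i$. We may assume that $v(\mathbf e_1)>0$. A fraction with denominator $0$ is read as $\infty$.

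> **Mechanism 2: Simulate-and-Offer**
>
> 1. *Simulation.* Process $i=1,\dots,n$ in order. For each level $e=(i,j+1)$, let $u_e=v(y_1,\dots,y_{i-1},j,0,\dots,0)$. Let $m_e$ be the gain from raising $j$ to $j+1$, and put
> $$\pi_e=\frac{m_e}{(s-1)u_e+jm_e}.$$
> Call $e$ *accepted* if $c_i\le\pi_e$. Let $y_i$ be the number of accepted levels of $i$.
> 2. *Offers.* Offer level $e=(i,j+1)$ if $j<k/s$ or $u_e<A_i/\varepsilon$. Its price is $\min\{\kappa,\ \pi_e,\ m_e/(\varepsilon A_i)\}$.
> 3. Hire each offered level whose price is at least its cost, and pay that price.

**Theorem 5.1.** *For every $h_0>1$ there is a $\rho_0$ such that the following holds whenever $h\ge h_0$ and $k/h\ge\rho_0$. For monotone valuations with diminishing returns, Simulate-and-Offer is admissible and has ratio $R+4/R$ against $\mathrm{OPT_I}$. It runs in time polynomial in $n$ and $k$.*

The running time is clear. For each agent $i$, both $\pi_e$ and the price are non-increasing in $j$, and the offered levels form an initial segment. None of this depends on $c_i$. Each agent thus sells her preferred quantity from a menu that she cannot affect, so the mechanism is truthful and individually rational.

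Since $s\ge1+\ln\rho$, we may assume that $s$ is large in terms of $h_0$. We order the accepted levels as in the simulation, and we use two consequences of diminishing returns:

- Any set $S$ of accepted levels has value at least $\sum_{e\in S}m_e$.
- Level $(1,1)$ is always accepted, and every other level satisfies $m_e\le v(\mathbf e_1)\le u_e$.

**Lemma 5.1.** *The value $U=v(\mathbf y)$ satisfies $\mathrm{OPT}/s\le U\le4\,\mathrm{OPT}$.*

*Proof.* Let $\mathbf x^*$ be optimal. For an agent with $x_i^*>y_i$, let $\hat m_i=m_{(i,y_i+1)}$. That level was not accepted, so $\hat m_i(1-c_iy_i)\le(s-1)Uc_i$. Also, $c_ix_i^*\le1$ implies $x_i^*-y_i\le x_i^*(1-c_iy_i)$. By monotonicity and diminishing returns,
$$\mathrm{OPT}\le U+\sum_{i:\,x_i^*>y_i}(x_i^*-y_i)\hat m_i\le U+(s-1)U\sum_ic_ix_i^*\le sU .$$

For the upper bound, consider the accepted levels with $u_e\ge U/2$. Their gains sum to some $\Delta$ with $U/2-v(\mathbf e_1)\le\Delta\le U/2$. Their total cost is at most $2\Delta/((s-1)U)\le1$, so $\Delta\le\mathrm{OPT}$. Hence $U\le2\Delta+2v(\mathbf e_1)\le4\,\mathrm{OPT}$. ∎

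**Lemma 5.2.** *The hired allocation $\mathbf x$ satisfies $v(\mathbf x)\ge\big(\frac1{s+2\varepsilon}-2\varepsilon\big)\mathrm{OPT}$.*

*Proof.* Suppose that a level $e$ of agent $i$ is accepted and offered, but not hired. Then $m_e/c_i<\varepsilon A_i\le\varepsilon\,\mathrm{OPT}$. Acceptance gives $(s-1)u_e\le m_e/c_i$, so $u_e+m_e\le2\varepsilon\,\mathrm{OPT}$. Applying this to the last such level shows that all such levels together have gain at most $2\varepsilon\,\mathrm{OPT}$.

If every accepted level is offered, then $v(\mathbf x)\ge U-2\varepsilon\,\mathrm{OPT}$, and Lemma 5.1 applies.

Otherwise, let $e=(i,j+1)$ be the first accepted level that is not offered. Then $v(\mathbf x)\ge u_e-2\varepsilon\,\mathrm{OPT}$. Since $j\ge k/s$ and $u_e\ge A_i/\varepsilon$,
$$\mathrm{OPT}\le\mathrm{OPT}_{-i}+v(k\mathbf e_i)\le2A_i+s\,v(j\mathbf e_i)\le(2\varepsilon+s)u_e .$$
The claim follows. ∎

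The resulting ratio is $s+2/s+O(s^{-3})$, which is at most $R+4/R$ for large $R$. It remains to bound the payments.

**Lemma 5.3.** *Let $0<D\le Z$. Let $S$ be a set of hired levels such that every $e\in S$ has $u_e\le Z$ and belongs to an agent $i$ with $\varepsilon A_i\ge sD$. Then the prices in $S$ sum to at most*
$$\kappa+\frac{2+2\ln(Z/D)}{s-1}.$$

*Proof.* Level $(1,1)$ has price at most $\kappa$. Every other $e\in S$ has $m_e\le u_e$, so its price is at most
$$\frac{m_e}{(s-1)\max\{D,u_e\}}\le\frac1{s-1}\int_{u_e}^{u_e+m_e}\frac{dw}{\max\{D,w/2\}} .$$
The intervals of integration have disjoint interiors and lie in $[0,2Z]$. The integral over $[0,2Z]$ equals $2+2\ln(Z/D)$. ∎

**Lemma 5.4.** *Under the assumptions of Theorem 5.1, Simulate-and-Offer is budget-feasible.*

*Proof.* We distinguish two cases.

*Case 1: $A_i\ge s^{-6}\mathrm{OPT}$ for all $i$.* Apply Lemma 5.3 to all hired levels, with $D=s^{-10}\mathrm{OPT}$ and $Z=4\,\mathrm{OPT}$. The total payment is at most $1/h_0+O(\ln s/s)\le1$.

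*Case 2: $A_i<s^{-6}\mathrm{OPT}$ for some $i$.* Then $\mathrm{OPT}_{-i}<2s^{-6}\mathrm{OPT}$. For $i'\ne i$ we have $\mathrm{OPT}\le\mathrm{OPT}_{-i}+\mathrm{OPT}_{-i'}$, and hence $A_{i'}\ge\mathrm{OPT}/4$. So every hired level of such an agent has gain at least $\varepsilon\,\mathrm{OPT}/4$ times its price.

We claim that these agents receive less than $8s^{-3}$ in total. If not, then some set of their hired levels has total price in $[8s^{-3},1]$, because each price is at most $1$ and $8s^{-3}\le1/2$. This set is affordable and has value at least $2s^{-6}\mathrm{OPT}>\mathrm{OPT}_{-i}$, a contradiction.

We now show that agent $i$ receives at most $1-8s^{-3}$. Suppose first that she sells a level $(i,j+1)$ with $j\ge k/s$. Then all her hired levels have $u_e<A_i/\varepsilon$. Lemma 5.3 with $D=\varepsilon A_i/s$ and $Z=A_i/\varepsilon$ bounds her payment by $1/h_0+O(\ln s/s)$, which suffices.

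Otherwise, all her hired levels have $j<k/s$. Since $u_e\ge jm_e$, we have $\pi_e\le1/(sj)$, so she receives at most $\Phi(s)$. Let $K$ be the sum of the terms of $\Phi(R)$ with $Rj<h$. Then $K\le\kappa\lceil h/R\rceil\le\kappa+1/R$. When $R$ is replaced by $s$, these terms do not grow, and every other term is multiplied by $R/s$ or disappears. Thus
$$\Phi(s)\le K+(1-K)\frac Rs=1-\frac{1-K}{Rs}\le1-\frac{1-1/h_0-1/R}{s^2}\le1-8s^{-3}$$
for large $s$. ∎

This completes the proof of Theorem 5.1.

**Corollary 5.1.** *Fix $h_0>1$, and let $h\ge h_0$ and $k/h\to\infty$. For separable concave valuations, and also for monotone valuations with diminishing returns, the best ratio of a deterministic admissible mechanism against $\mathrm{OPT_I}$ is $R\pm O(1/\ln(k/h))$. A ratio in this range is attained in polynomial time. For fixed $h>1$, the best ratio is given by (1).*

*Proof.* Lemma 2.1 gives $R=\Theta(\ln\rho)$, and $\Lambda\ge\rho/(1+R)$. So both $\eta$ and $4/R$ are $O(1/\ln\rho)$. Now combine Theorems 3.1 and 5.1. ∎

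## 6 Conclusion and Future Work

The all-in assumption of [1] can be relaxed by a constant factor, and no further, if a constant ratio is required. At the other end, the linear lower bound for the best-in setting is fragile: any fixed amount of slack in the budget makes the deterministic ratio logarithmic. For separable concave valuations and all $k$ and $h$, a market is harder than a single agent with a linear valuation by at most an additive constant.

Our bounds do not determine this constant when $k/(hR)$ is bounded, a range that includes $h=1$ and $h=k$. For valuations with diminishing returns, our upper bound needs $h$ bounded away from $1$ and $k/h$ large. It would be interesting to remove these conditions, and to learn whether the leading coefficient $h/(h-1)$ survives for broader classes such as XOS valuations.
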